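\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Power-of-two sampling in Markovian cancel-on-start systems:\\ uniform sampling minimizes the workload at every load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under cancel-on-start redundancy, which is equivalent to Join-the-Smallest-Workload, a job is served by whichever of $d$ sampled servers can start it first. We ask whether any sampling distribution can outperform the uniform one. We assume Poisson arrivals, exponential service times, identical servers, and assignment to the longest idle server in case of ties. For $d=2$ we prove that uniform sampling stochastically minimizes the stationary total workload and uniquely minimizes the mean response time, for every number of servers and every stable load. For general $d$ we prove that no sampling distribution lowers the mean number of jobs in the whole system by more than $d\rho^2/(2(1-\rho)^2)$, where $\rho$ is the load.
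\end{abstract}

\noindent\textit{Keywords}: power-of-two, load balancing, redundancy scheduling, Join-the-Smallest-Workload, assignment constraints, stochastic comparison.

\section{Introduction}
A power-of-$d$ policy sends each job to the most attractive of $d$ randomly chosen servers. Its classical analysis \cite{Mitz,VDK} assumes that all sets of $d$ servers are equally likely. Data locality and compatibility requirements often make this impossible. For $d=2$ the sampling distribution then becomes a weighted graph on the servers. Turner \cite{Turner} and Gast \cite{Gast} found through simulations and approximations that a ring performs worse than the complete graph. This leads to a basic question: \emph{is uniform sampling the best of all sampling distributions, for every system size and every load?}

Cardinaels, Borst and van Leeuwaarden \cite{CBL} took up this question for redundancy policies. For the cancel-on-completion policy they conjectured that uniform sampling stochastically minimizes the number of jobs. They verified the comparison with the homogeneous ring on four servers, and reduced its light-traffic version to a polynomial optimization problem, studied further in \cite{BLS,Polak}. They also considered the cancel-on-start (c.o.s.) policy, under which each job is processed by a single server, namely the sampled one with the smallest workload. For this policy they compared two four-server systems numerically, explained why their light-traffic argument does not carry over, and left the comparison open \cite[Section~4.2]{CBL}.

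We answer the question for the c.o.s.\ model of \cite{CBL} in terms of workload and mean delay. Theorem~\ref{th:main} shows that, for $d=2$, uniform sampling gives the stochastically smallest total workload. It holds for any number of servers and any stable weighted graph, without regularity assumptions and without a limiting regime. It follows that uniform sampling is the unique minimizer of the mean number of jobs and of the mean response time. Theorem~\ref{th:d} shows that, for any fixed $d$ and load, uniform sampling is optimal for the mean response time up to a term of order $1/N$, with $N$ the number of servers. For the number of jobs we obtain an ordering of means, rising factorial moments and generating functions when $d=2$, but not the usual stochastic order.

Our starting point is the product-form distribution of \cite{AW14,AKRW,ABV}. We rewrite it as a density with one real coordinate per server, and then remove the servers one at a time by raising a separate threshold for each coordinate. A maximum principle determines which threshold to raise. It allows us to replace the unknown order in which servers are removed by an order that we can analyze. Recursions over subsets of servers were used for balanced fairness by Bonald, Comte and Mathieu \cite{BCM}. The use of individual thresholds is inspired by the total hazard construction of reliability theory \cite{Norros,SS}.

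For uniform sampling, the c.o.s.\ policy was analyzed in finite systems by Ayesta, Bodas and Verloop \cite{ABV} and in the many-server limit by Hellemans and Van Houdt \cite{HVH}. Work on assignment constraints has largely sought conditions under which they become harmless, for instance in heavy traffic \cite{CBLheavy} or in the many-server limit \cite{RM}. Goldsztajn and Ferragut \cite{GF} derive geometric lower bounds on the occupancy of networks with limited connectivity. For $d=1$, where jobs have no choice, the optimality of equal routing probabilities is classical; see Koole \cite{Koole}.

Section~\ref{sec:model} introduces the model and the integral form of its stationary distribution. Section~\ref{sec:main} presents the results and reduces Theorem~\ref{th:main} to a differential inequality. Section~\ref{sec:disc} discusses consequences and open questions. The remaining proofs are in the appendices.

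\section{Model description and preliminaries}\label{sec:model}

\subsection{Model description}
There are $N$ servers of unit speed, and $2\le d\le N$. Jobs arrive as a Poisson process of rate $\Lambda=N\rho>0$ and have independent exponential service requirements with unit mean. Each job independently has type $e$ with probability $p_e$, where $e$ ranges over the sets of $d$ servers. We write $P=(p_e)_e$ and $\lambda_e=\Lambda p_e$, and denote the uniform distribution by $P^*$.

A type-$e$ job places a replica in the First-Come-First-Served queue of each server in $e$. When one replica enters service, the others are discarded. If several servers in $e$ are idle upon arrival, the one that has been idle longest takes the job.

For a set $S$ of servers let $\Lambda(S)=\sum_{e\subseteq S}\lambda_e$. The system is ergodic if and only if
\begin{equation}\label{eq:stable}
\Lambda(S)<|S|\quad\text{for all nonempty }S,
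\end{equation}
see \cite[Theorem~2.1]{AKRW}. We then call $P$ \emph{stable}, and we assume this throughout. In particular $\rho<1$. Under $P^*$, a set of $k$ servers has $\Lambda(S)=\Lambda_k^*$, where
\[
\Lambda_k^*=\Lambda\binom kd\Big/\binom Nd,\qquad
\rho_k:=\frac{\Lambda_k^*}{k}=\rho\binom{k-1}{d-1}\Big/\binom{N-1}{d-1}\quad(k\ge1).
\]
Thus $P^*$ is stable whenever $P$ is.

In stationarity, let $Q=Q(P)$ be the number of jobs, $W=W(P)$ their total remaining service requirement, $\mathcal B$ the set of busy servers, and $B=|\mathcal B|$. Each job is counted once. A star refers to uniform sampling with the same $N$, $d$ and $\rho$. Given $Q$ and $\mathcal B$, the workload is a sum of $Q$ independent unit exponentials. Hence $\E W=\E Q$. Also $\E B=\Lambda$.

A server that belongs to no type with $p_e>0$ is never used, and we discard it. Let $V$ be the set of remaining servers and $n=|V|\le N$. Then $\Lambda(S)<\Lambda$ for $S\subsetneq V$. The constants $\Lambda_k^*$ and $\rho_k$ always refer to the original $N$.

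We write $S-i$ and $S+i$ for removing and adding a server, and put $\delta_i(S)=\Lambda(S)-\Lambda(S-i)$. For a vector $x$ we put $x(S)=\sum_{i\in S}x_i$ and $x_i^\pm=\max(\pm x_i,0)$. The all-ones vector is $\one$ and the $i$th unit vector is $\one_i$. Inequalities, minima and monotonicity for vectors are understood coordinatewise.

\subsection{Product-form expressions}
The state lists the types $e_1,\dots,e_j$ of the waiting jobs, oldest first, and the idle servers $i_1,\dots,i_L$, longest idle first. No waiting job is compatible with an idle server. By \cite[Theorem~2.3]{AKRW}, the stationary probability of such a state is
\begin{equation}\label{eq:pf}
C\prod_{l=1}^{j}\frac{\lambda_{e_l}}{|e_1\cup\dots\cup e_l|}\;
\prod_{l=1}^{L}\frac{1}{\Lambda-\Lambda(V\setminus\{i_1,\dots,i_l\})},
\end{equation}
with $C$ a normalization constant. Let $\alpha_j(U)$ be the sum of the first product over all $e_1,\dots,e_j\subseteq U$. Let $A(U)$ be the sum of the second product over all orderings of $V\setminus U$. Then
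\begin{equation}\label{eq:agg}
\pr{\mathcal B=U,\ Q=|U|+j}=C A(U)\alpha_j(U).
\end{equation}
Moreover, $A(V)=1$ and
\begin{equation}\label{eq:Arec}
(\Lambda-\Lambda(U))A(U)=\sum_{i\in V\setminus U}A(U+i).
\end{equation}

For $x\in\R^S$ define
\[
H_S(x)=\sum_{e\subseteq S}\lambda_e\min_{i\in e}x_i,\qquad
I_S(x)=\sum_{e\subseteq S}\lambda_e\max_{i\in e}x_i^-,\qquad
W_S(x)=\sum_{i\in S}x_i^+,
\]
so that $H_S(x)=H_S(x^+)-I_S(x)$. For $U\ne\emptyset$ and $a>0$ let
\[
\phi_U(a)=\int_{x\in(0,\infty)^U,\ x(U)=a}\ee^{H_U(x)},
\]
where the integral is with respect to Lebesgue measure in all coordinates but one. For a singleton, $\phi_U=1$. Finally, put
\[
\phi(a)=\sum_{U\neq\emptyset}A(U)\phi_U(a),\qquad \Phi(a)=A(\emptyset)+\int_0^a\phi(s)\dd s .
\]

\begin{lemma}\label{lem:rep}
The functions $\phi_U$ extend to entire functions, and the following hold.
\begin{enumerate}
\item[(i)] $\pr{W=0}=CA(\emptyset)$, and $\pr{\mathcal B=U,\ W\in\mathrm da}=CA(U)\phi_U(a)\ee^{-a}\dd a$ for $U\ne\emptyset$.
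\item[(ii)] $\sum_{U\neq\emptyset}|U|A(U)\phi_U=\Lambda\Phi$.
\item[(iii)] For fixed nonnegative $(x_i)_{i\in U}$, the integrals of $\ee^{-I_V}$ and $I_V\ee^{-I_V}$ over $(-\infty,0)^{V\setminus U}$ equal $A(U)$ and $(n-|U|)A(U)$, respectively.
\item[(iv)] If $P=P^*$ and $s>\rho$, then $\int_0^\infty \ee^{-sa}\phi_U(a)\dd a=\prod_{l=1}^{|U|}(s-\rho_l)^{-1}$.
\end{enumerate}
In particular, $(\mathcal B,W)$ is distributed as $(\{i:X_i>0\},W_V(X))$, where $X$ has density $C\ee^{H_V-W_V}$ on $\R^V$.
\end{lemma}

The next lemma says that the weights $A(U)$ favor sets with much internal traffic. For $0\le k\le n$ define
\[
A_k=\sum_{|U|=k}A(U),\qquad \bar\Lambda_k=\frac1{A_k}\sum_{|U|=k}A(U)\Lambda(U),
\]
and put $A_{n+1}=0$.

\begin{lemma}\label{lem:idle}
For $0\le k\le n$ we have $(k+1)A_{k+1}=(\Lambda-\bar\Lambda_k)A_k$ and $\bar\Lambda_k\ge\Lambda_k^*$. If $P\ne P^*$, then $\bar\Lambda_d>\Lambda_d^*$.
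\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Main results}\label{sec:main}

\subsection{Power-of-two systems}

\begin{theorem}\label{th:main}
Let $d=2$ and $N\ge2$, and let $P$ be stable. Then the ratio $\pr{W(P)\le a}/\pr{W^*\le a}$ is nondecreasing in $a\ge0$. In particular,
\[
W^*\le_{\mathrm{st}}W(P).
\]
The two distributions coincide only if $P=P^*$.
\end{theorem}

\begin{corollary}\label{cor:mean}
Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{eq:mean}
\E Q(P)\ \ge\ \E Q^*=\sum_{k=1}^N\frac{2\rho_k}{1-\rho_k^2},\qquad \rho_k=\rho\,\frac{k-1}{N-1},
\end{equation}
with equality only if $P=P^*$. Thus $P^*$ uniquely minimizes the mean response time. It also minimizes $\E[Q(Q+1)\cdots(Q+r-1)]$ for every integer $r\ge1$, minimizes $\E s^Q$ for $s\ge1$, and maximizes $\E s^Q$ for $0\le s\le1$.
\end{corollary}

The theorem rests on a differential inequality for $\phi$. For $d=2$ put $c=\rho/(N-1)$, so that $\Lambda_k^*=ck(k-1)$. For $\xi\ge0$ and $b>0$ define
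\[
\psi(\xi,b)=\frac{\xi}{1-\ee^{-\xi b}},\qquad \psi(0,b)=\frac1b .
\]

\begin{proposition}\label{prop:key}
Let $d=2$ and let $P$ be stable. For all $a>0$,
\begin{equation}\label{eq:key}
\phi'(a)\ \ge\ \psi(c,a)\,\bigl(\Lambda\Phi(a)-\phi(a)\bigr),
\end{equation}
with equality if $P=P^*$.
\end{proposition}

The proof is given in Appendices~\ref{app:comp} and~\ref{app:key}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\beta=\Lambda\Phi/\phi$. By Lemma~\ref{lem:rep}, $\beta(a)=\E[B\mid W=a]\ge1$ for $a>0$, and $\beta$ is continuous at zero with $\beta(0)=1$. Proposition~\ref{prop:key} gives
\[
\beta'=\Lambda-\beta\,\phi'/\phi\le\Lambda-\psi(c,a)\,\beta(\beta-1),
\]
with equality for $\beta^*$. So $\beta-\beta^*$ starts at zero and has a negative derivative wherever it is positive. Hence $\beta\le\beta^*$.

Let $G(a)=\pr{W\le a}$. Integration by parts gives $G(a)/C=\ee^{-a}\Phi(a)+\int_0^a\ee^{-s}\Phi(s)\dd s$, and therefore
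\[
\frac{G(a)}{G'(a)}=\frac{\beta(a)}{\Lambda}\left(1+\int_0^a\exp\left(a-s-\int_s^a\frac{\Lambda}{\beta(r)}\dd r\right)\mathrm ds\right).
\]
The right-hand side increases with the function $\beta$. Thus $G/G^*$ is nondecreasing. It tends to one, so $G\le G^*$.

Finally, \eqref{eq:agg} and Lemma~\ref{lem:idle} give
\[
\frac{\pr{Q=3}}{\pr{Q=2}}=\frac{A_3}{A_2}+\frac{\bar\Lambda_2}{2}=\frac\Lambda3+\frac{\bar\Lambda_2}6 .
\]
If $P\ne P^*$, this exceeds its value under $P^*$. The law of $W$ determines that of $Q$ through
\begin{equation}\label{eq:QW}
\E s^Q=\E\,\ee^{(1-1/s)W},\qquad s>0,
\end{equation}
so the laws of $W(P)$ and $W^*$ differ.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
The comparisons follow from \eqref{eq:QW}, from $\E W^r=\E[Q(Q+1)\cdots(Q+r-1)]$, and from Little's law. Strictness holds because distinct stochastically ordered laws with finite means have different means.

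For the value of $\E Q^*$, note that $\Lambda-\Lambda_k^*=c(N-k)(N-1+k)$. By Lemmas~\ref{lem:rep} and~\ref{lem:idle} and the Chu--Vandermonde identity, $\E s^{-Q^*}$ is proportional, for $s>\rho$, to
\[
\sum_{k=0}^N\frac{A_k}{A_0}\prod_{l=1}^k\frac1{s-\rho_l}
=\sum_{k=0}^N\frac{(-N)_k(N-1)_k}{k!\,(-s/c)_k}
=\prod_{k=1}^N\frac{s+\rho_k}{s-\rho_k},
\]
where $(\cdot)_k$ is the rising factorial. Now take the logarithmic derivative at $s=1$.
\end{proof}

\begin{remark}\upshape
We indicate the difficulty behind Proposition~\ref{prop:key}. Lemma~\ref{lem:idle} controls the traffic within a set drawn with weights $A(U)$. The actual busy set has weights $A(U)\phi_U(a)$, and the extra factor depends on the entire graph induced on $U$. Our proof compares the coordinates $x_i$ with individual thresholds $z_i$ in place of the common level zero. This replaces $\phi_U(a)$ by a factor that depends only on $|U|$. The displacement of the thresholds is accounted for by the function $I_V$, whose conditional mean is known exactly from Lemma~\ref{lem:rep}(iii). For $d=2$ nothing is lost under $P^*$, because $\phi_U'/\phi_U$ is then an affine function of $|U|$.
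\end{remark}

\subsection{Power-of-$d$ systems}
For general $d$, let $\chi^*$ be the piecewise linear function on $[0,N]$ with
\[
\chi^*(k)=\sum_{l=1}^k\frac1{1-\rho_l},\qquad k=0,\dots,N .
\]
It is convex, since $\rho_l$ is nondecreasing in $l$.

\begin{theorem}\label{th:d}
Let $2\le d\le N$ and let $P$ be stable. Then
\[
\E Q(P)\ \ge\ \chi^*(N\rho)\ \ge\ \E Q^*-\frac{d\rho^2}{2(1-\rho)^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:d}. By Little's law, no sampling distribution improves the mean response time by more than $d\rho/(2N(1-\rho)^2)$. For fixed $d$ and $\rho<1$ it also follows that
\[
\lim_{N\to\infty}\ \inf_{P\text{ stable}}\frac{\E Q(P)}N=\int_0^\rho\frac{\mathrm du}{1-\rho u^{d-1}} .
\]
This is the mean workload per server found for uniform sampling in \cite[Theorem~5.2]{HVH}. That formula is therefore the asymptotic optimum over all sampling distributions.

\section{Discussion}\label{sec:disc}

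\subsection{Design implications}
Suppose that each data object is stored at two servers and that requests are dispatched as in Section~\ref{sec:model}. Every placement induces some $P$. Whatever the popularities of the objects, \eqref{eq:mean} bounds the mean number of jobs from below, and a placement attains the bound exactly when it spreads the traffic evenly over all server pairs. This target does not depend on the load. In particular, the complete graph strictly outperforms every stable ring on $N\ge4$ servers, homogeneous or not.

\subsection{Other performance measures and policies}
The numerical results in \cite{CBL} suggest that $Q^*\le_{\mathrm{st}}Q(P)$ under the c.o.s.\ policy. This would imply the stochastic ordering of the workloads, but it does not follow from it, and we have not proved it. Nor have we shown that the additive term in Theorem~\ref{th:d} can be removed for $d\ge3$. Our arguments rely on \eqref{eq:pf}. They do not cover general service times, random choice among idle servers, or policies such as Join-the-Shortest-Queue.

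\begin{appendices}
\numberwithin{equation}{section}

\section{Proofs of Lemmas~\ref{lem:rep} and~\ref{lem:idle}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For $x\in(0,\infty)^U$,
\[
\frac{H_U(x)^j}{j!}=\sum_{e_1,\dots,e_j\subseteq U}\int_{s_1>\dots>s_j>0}\ \prod_{l=1}^j\lambda_{e_l}\,1\Bigl\{\min_{i\in e_l}x_i>s_l\Bigr\}\dd s .
\]
If the $x_i$ are independent unit exponentials, the product of the indicators has mean $\exp(-\sum_l|e_1\cup\dots\cup e_l|(s_l-s_{l+1}))$, with $s_{j+1}=0$. Hence $\int\ee^{-x(U)}H_U^j/j!\dd x=\alpha_j(U)$. Since $H_U$ is homogeneous of degree one,
\[
\phi_U(a)=\sum_{j\ge0}\alpha_j(U)\frac{a^{|U|+j-1}}{(|U|+j-1)!}.
\]
This series is entire because $\alpha_j(U)\le\Lambda^j$. Together with \eqref{eq:agg} it proves (i). It also shows that the coefficients of $a^q/q!$ on the two sides of (ii) are $\E[B;Q=q+1]/C$ and $\Lambda\pr{Q=q}/C$. These agree by balance between the levels $q$ and $q+1$.

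For (iii), consider the region $x^-_{i_1}>\dots>x^-_{i_L}>0$, where $L=n-|U|$. There
\[
I_V(x)=\sum_{l=1}^L\bigl(\Lambda-\Lambda(V\setminus\{i_1,\dots,i_l\})\bigr)(x^-_{i_l}-x^-_{i_{l+1}}),\qquad x^-_{i_{L+1}}:=0 .
\]
Integrate over the $L$ gaps and sum over the orderings. The same computation on $(0,\infty)^U$ gives $|U|!\prod_l(sl-\Lambda_l^*)^{-1}$, which is (iv). The last assertion follows from (i), (iii) and $H_V(x)=H_V(x^+)-I_V(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:idle}]
Summing \eqref{eq:Arec} over $|U|=k$ gives the identity. For $d\le k<n$, draw a set of size $k+1$ with weights $A$, and delete a uniformly chosen element. The resulting set $U$ satisfies $\E\Lambda(U)=(1-\frac d{k+1})\bar\Lambda_{k+1}$. By \eqref{eq:Arec}, reweighting its law by $1/(\Lambda-\Lambda(U))$ gives the law with weights $A$ on sets of size $k$. This factor is strictly increasing in $\Lambda(U)$. Therefore
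\[
\bar\Lambda_k\ge\Bigl(1-\frac d{k+1}\Bigr)\bar\Lambda_{k+1},
\]
with strict inequality unless $\Lambda(U)$ is constant on sets of size $k$. Starting from $\bar\Lambda_n=\Lambda$, we get $\bar\Lambda_k\ge\Lambda\binom kd/\binom nd\ge\Lambda_k^*$. For $k=d$, the second inequality is strict if $n<N$, and the first is strict if $n=N$ and $P\neq P^*$. For $k<d$ both $\bar\Lambda_k$ and $\Lambda_k^*$ vanish.
\end{proof}

\section{A comparison lemma}\label{app:comp}
This appendix applies to every $d$. Fix weights $w_0\ge0$ and $w_1,\dots,w_n>0$, and a real function $\theta$ on the subsets of $V$. Define $R(S,t)$ for $S\subseteq V$ and $t\ge0$ by
\begin{equation}\label{eq:R}
\partial_tR(S,t)=\Lambda(S)R(S,t)+\sum_{i\in S}R(S-i,t),\qquad R(S,0)=w_{|S|}.
\end{equation}
Let $M$ solve the same equations with $M(S,0)=w_{|S|}\theta(S)$. When $w_{|S|}>0$, put
\[
r_i(S,t)=\frac{R(S-i,t)}{R(S,t)},\qquad m(S,t)=\frac{M(S,t)}{R(S,t)},
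\]
and define
\[
K(S,t,z)=|S|+t\Lambda(S)+m(S,t)+\sum_{i\in S}r_i(S,t)(z_i+t).
\]
Coordinates of $z$ outside $S$ are ignored.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] Suppose that $S\ne\emptyset$ and $w_{|S|-1}>0$. With $J_i=K(S,t,z)-K(S-i,t,z)+\delta_i(S)z_i$,
\[
\partial_tK(S,t,z)=\Lambda(S)+\sum_{i\in S}r_i(S,t)(2-J_i).
\]
\item[(ii)] $\displaystyle m_\infty:=\lim_{t\to\infty}m(V,t)=\frac{\sum_UA(U)w_{|U|}\theta(U)}{\sum_UA(U)w_{|U|}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We suppress $t$ and $z$. Let $L(S)=M(S)+\sum_{i\in S}R(S-i)(z_i+t)$. By \eqref{eq:R},
\[
\partial_tL(S)=\Lambda(S)L(S)+\sum_{i\in S}L(S-i)+\sum_{i\in S}R(S-i)\bigl(1-\delta_i(S)(z_i+t)\bigr).
\]
Hence $\ell=L/R$ satisfies
\[
\partial_t\ell(S)=\sum_{i\in S}r_i\bigl(\ell(S-i)-\ell(S)+1-\delta_i(S)(z_i+t)\bigr).
\]
Since $K(S)=|S|+t\Lambda(S)+\ell(S)$, the expression in parentheses equals $2-J_i$.

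(ii) By \eqref{eq:Arec} and \eqref{eq:R}, $\ee^{-\Lambda t}\sum_UA(U)R(U,t)$ is constant in $t$. For $U\ne V$ we have $R(U,t)=o(\ee^{\Lambda t})$, because the equations for the subsets of $U$ form a triangular system with diagonal entries below $\Lambda$. So $\ee^{-\Lambda t}R(V,t)\to\sum_UA(U)w_{|U|}$. The same argument applies to $M$.
\end{proof}

Some of the functions below are monotone but not known to be continuous. We use the following substitute for a minimizer.

\begin{lemma}\label{lem:corner}
Let $\Omega$ be a closed subset of a Euclidean space. Let $u=v-G$, where $v:\Omega\to[0,\infty]$ is nonincreasing and $G:\Omega\to\R$ is continuous. If $\{u\le-\eta\}$ is nonempty and bounded for some $\eta>0$, then it contains a point $z$ such that $u(z')>u(z)$ for all $z'\in\Omega$ with $z'\ge z$ and $z'\neq z$.
\end{lemma}

\begin{proof}
The supremum of a totally ordered subset of $\{u\le-\eta\}$ is the limit of a nondecreasing sequence in that subset. It therefore also lies in $\{u\le-\eta\}$. By Zorn's lemma this set has a maximal element.
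\end{proof}

\begin{lemma}\label{lem:comp}
Suppose that $S\ne\emptyset$ and $w_{|S|-1}>0$. Let $g,h:\R^S\to[0,\infty]$ be nonincreasing. Let $Z:\R^S\to[0,\infty)$ be continuous, with $|z|Z(z)\to0$ as $|z|\to\infty$ in every orthant $\{z\ge z^0\}$. Assume that, wherever $Z(z)>0$, the function $Z$ has right partial derivatives $-Z_i(z)\le0$ and
\begin{enumerate}
\item[(a)] $h(z)\ge\Lambda(S)Z(z)+\sum_{i\in S}Z_i(z)$;
\item[(b)] $g(z)\ge K(S,0,z)Z(z)$;
\item[(c)] for every $t>0$ and $i\in S$, the function $v=g+th$ satisfies, as $\eps\downarrow0$,
\[
v(z)\ge v(z+\eps\one_i)+\eps\bigl(K(S-i,t,z)-\delta_i(S)z_i\bigr)Z_i(z)-o(\eps).
\]
\end{enumerate}
Then $g(z)+th(z)\ge K(S,t,z)Z(z)$ for all $t>0$ and all $z$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails at $(t^0,z^0)$. Put
\[
u(t,z)=g(z)+th(z)-K(S,t,z)Z(z)+\eta t,
\]
with $0\cdot\infty=0$ and with $\eta>0$ so small that $u(t^0,z^0)\le-\eta$. Apply Lemma~\ref{lem:corner} in the coordinates $(-t,z)$, on the set $0\le t\le t^0$, $z\ge z^0$. The decay of $Z$ gives the required boundedness. We obtain a point $(t,z)$ with $u(t,z)<0$, such that lowering $t$ or raising any $z_i$ increases $u$. At this point $Z>0$, and $t>0$ by (b). Hence $g$ and $h$ are finite there.

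By (c),
\[
0<u(t,z+\eps\one_i)-u(t,z)\le\eps\,(J_iZ_i-r_iZ)+o(\eps).
\]
So $J_iZ_i\ge r_iZ>0$. It follows that $J_i>0$ and
\[
Z_i\ge r_iZ/J_i\ge r_i(2-J_i)Z .
\]
Now (a) and Lemma~\ref{lem:K}(i) give $h\ge Z\,\partial_tK$, that is, $\partial_tu\ge\eta$. Lowering $t$ slightly thus decreases $u$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
Throughout this appendix $d=2$.

\subsection{Level sets and their slices}
For $|S|\ge2$ and $x\in\R^S$ define
\[
\tau_S(x)=\max\{x(U):U\subseteq S,\ |U|\ge2\},\qquad \nu(x)=\max\bigl(2,|\{i:x_i>0\}|\bigr).
\]
Thus $\tau_S(x)$ is the sum of the two largest coordinates and the positive parts of the others. It equals $W_S(x)$ when at least two coordinates are positive.

For $a\in\R$ let $\Sigma_S(a)=\{\tau_S=a\}$, equipped with Lebesgue measure in all coordinates except the largest. This set is the union of the \emph{faces} $\Sigma_S(a)\cap\{x(U)=a\}$ with $|U|\ge2$, which overlap in null sets. On face $U$ we have $\nu=|U|$ almost everywhere, and omitting any other coordinate in $U$ gives the same measure. Integrating these measures over $a$ gives Lebesgue measure on $\R^S$.

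Call $f:\R^S\to(0,\infty)$ \emph{admissible} if it is continuous and nondecreasing. For such $f$ and $z\in\R^S$, let
\[
Z(a,z),\qquad Y(a,z),\qquad \mathcal I(a,z)
\]
be the integrals of $1$, $\nu$ and $I_S$, respectively, against the weight $f\ee^{H_S}$ over $\Sigma_S(a)\cap\{x>z\}$. They vanish unless $\tau_S(z)<a$. In particular, they have bounded support in every orthant $\{z\ge z^0\}$. They are continuous in $(a,z)$ by dominated convergence, since no coordinate is constant on a hyperplane $\{x(U)=a\}$ with $|U|\ge2$.

Let $Z_i$, $Y_i$ and $\mathcal I_i$ be the corresponding integrals over the \emph{slice}
\[
\Sigma_S(a)\cap\{x_i=z_i,\ x_j>z_j\text{ for }j\ne i\}.
\]
Here we use Lebesgue measure in all coordinates except $x_i$ and the largest of the others. For $|S|=2$ a nonempty slice is a point of mass one. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
Z(a,z)=Z(a,z+\eps\one_i)+\int_0^\eps Z_i(a,z+s\one_i)\dd s,
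\end{equation}
and likewise for $Y$ and $\mathcal I$.

\emph{The contribution of each face to $Z$ is nondecreasing in $a$, and so is its contribution to $Z_i$ when $z_i\neq0$.} To see this for face $U$, choose $j\in U$, with $j\ne i$ in the case of a slice. The translation $x\mapsto x+\eta\one_j$ maps the domain at level $a$ into the domain at level $a+\eta$. It preserves the measure and does not decrease the weight.

Let $D$ denote the lower right Dini derivative in $a$, with $f$ and $z$ fixed. The difference quotients in $a$ are nonnegative, so Fatou's lemma and \eqref{eq:fubini} give
\begin{equation}\label{eq:fatou}
DZ(a,z)\ge DZ(a,z+\eps\one_i)+\int_0^\eps DZ_i(a,z+s\one_i)\dd s,
\end{equation}
and likewise for $Y$. In particular, $DZ$ and $DY$ are nonnegative and nonincreasing in $z$.

The next lemma identifies a slice with an object of the same kind on one server fewer.

\begin{lemma}\label{lem:slice}
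Let $|S|\ge3$, $i\in S$ and $\tau_S(z)<a$. Put $b=a-z_i$ and $\tilde a=\min(a,b,2b)$. For $x\in\R^{S-i}$ let
\[
\tilde f(x)=f(z_i,x\wedge b\one)\exp\Bigl(\sum_{j\in S-i}\lambda_{\{i,j\}}\min(z_i,x_j,b)\Bigr).
\]
Then $\tilde f$ is admissible. The integrals $\tilde Z,\tilde Y,\tilde{\mathcal I}$ associated with $(S-i,\tilde f)$, evaluated at level $\tilde a$ and thresholds $(z_j)_{j\ne i}$, satisfy
\[
Z_i=\tilde Z,\qquad DZ_i\ge D\tilde Z,\qquad DY_i\ge D\tilde Y,\qquad \mathcal I_i\ge\tilde{\mathcal I}-\delta_i(S)z_i\tilde Z .
\]
\end{lemma}

\begin{proof}
Admissibility is clear. For $x\in\R^{S-i}$, let $x_{(1)}\ge x_{(2)}$ be its two largest coordinates, and let $p$ be the sum of the positive parts of the others. We have
\[
\tau_S(z_i,x)=\max\bigl(\tau_{S-i}(x)+z_i^+,\ z_i+x_{(1)}\bigr).
\]
So $(z_i,x)\in\Sigma_S(a)$ means that
\begin{equation}\label{eq:sl1}
x_{(1)}=\min(a-z_i^+-x_{(2)}-p,\ b),
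\end{equation}
where the other coordinates are subject to $2x_{(2)}+p\le a-z_i^+$ and $x_{(2)}\le b$. Similarly, $x\in\Sigma_{S-i}(\tilde a)$ means that
\begin{equation}\label{eq:sl2}
x_{(1)}=\tilde a-x_{(2)}-p,
\end{equation}
where the other coordinates are subject to $2x_{(2)}+p\le\tilde a$.

Note that $\tilde a=\min(a-z_i^+,2b)$. If $a-z_i^+\le2b$, the two sets of constraints are equivalent. Otherwise $\tilde a=2b<0$, and both reduce to $x_{(2)}\le b$. In either case \eqref{eq:sl1} is the minimum of \eqref{eq:sl2} and $b$. Hence $x\mapsto(z_i,x\wedge b\one)$ is a measure-preserving bijection from $\Sigma_{S-i}(\tilde a)$ onto $\Sigma_S(a)\cap\{x_i=z_i\}$. It respects the constraints $x_j>z_j$, because $\tau_S(z)<a$ implies $z_j<b$.

Within $S-i$ the map changes only the largest coordinate, which remains largest. It therefore preserves $H_{S-i}$ and $I_{S-i}$, and the weight $f\ee^{H_S}$ pulls back to $\tilde f\ee^{H_{S-i}}$. This proves $Z_i=\tilde Z$. The bound on $\mathcal I_i$ follows from $I_S(x)\ge I_{S-i}(x)-\delta_i(S)x_i$.

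The map also preserves $\nu$, except that $\nu$ increases by one when $z_i>0$ and $x_{(2)}>0$. Thus $Y_i-\tilde Y$ is zero if $z_i\le0$. If $z_i>0$, it is the contribution to $Z_i$ of the faces with $|U|\ge3$, which is nondecreasing in $a$. Finally, raising $a$ by $\eta$ raises $\tilde a$ by at least $\eta$ and does not decrease $\tilde f$. Since $\tilde Z$ and $\tilde Y$ are nondecreasing in both the level and the weight, the two derivative bounds follow.
\end{proof}

In particular, $Z_i$ is continuous on the open set $\{(a,z):\tau_S(z)<a\}$; for $|S|=2$ this is immediate. By \eqref{eq:fubini}, $\partial Z/\partial z_i=-Z_i$ on this set.

\begin{lemma}\label{lem:balance}
If $\tau_S(z)<a$, then
\[
\Lambda(S)Z+\sum_{i\in S}Z_i\ \le\ DY\ \le\ |S|\,DZ .
\]
The first inequality is an equality when $f=1$.
\end{lemma}

\begin{proof}
The second inequality holds because $|S|Z-Y$ is a nonnegative combination of face contributions, and hence nondecreasing in $a$.

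For the first, take a smooth $\omega\ge0$ with compact support in $(\tau_S(z),\infty)$. Since $H_S(x+\eps\one)=H_S(x)+\eps\Lambda(S)$ and $f$ is nondecreasing, for $\eps\ge0$ we have
\[
\int\omega(a)Z(a,z+\eps\one)\dd a\ \ge\ \ee^{\eps\Lambda(S)}\int_{x>z}\omega\bigl(\tau_S(x+\eps\one)\bigr)f(x)\ee^{H_S(x)}\dd x .
\]
Equality holds if $\eps=0$ or $f=1$. For almost every $x$, the derivative of $\tau_S(x+\eps\one)$ at $\eps=0$ is $\nu(x)$. Differentiating at $\eps=0$ yields
\[
-\int\omega'\,Y\dd a\ \ge\ \int\omega\Bigl(\Lambda(S)Z+\sum_{i\in S}Z_i\Bigr)\mathrm da .
\]
As $Y$, $Z$ and the $Z_i$ are continuous, the claim follows.
\end{proof}

\subsection{A bound for a fixed set of servers}
We need three properties of $\psi$: it is increasing in $\xi$, it is jointly convex, and
\begin{equation}\label{eq:psi}
\partial_b\psi=-\psi(\psi-\xi)<0 .
\end{equation}
The last is a direct computation. For the others, write $\psi=\gamma(\xi b)/b$ with $\gamma(s)=s/(1-\ee^{-s})=\frac s2+\frac s2\coth\frac s2$. On $[0,\infty)$ the function $\gamma$ is increasing and convex, and $\gamma(s)/s$ is decreasing for $s>0$. At $s=\xi b$, the second derivative of $\psi$ in the direction $(v_1,v_2)$ is
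\[
\frac{\gamma''(s)}{b}(bv_1+\xi v_2)^2+\frac{2(\gamma(s)-s\gamma'(s))}{b^3}\,v_2^2\ \ge0 .
\]

\begin{lemma}\label{lem:busy}
Let $k=|S|\ge2$ and $c_S=\Lambda(S)/(k(k-1))$. If $f$ is admissible and $\tau_S(z)<a$, then
\[
DZ(a,z)\ \ge\ (k-1)\,\psi\bigl(c_S,\,a-z(S)\bigr)\,Z(a,z).
\]
\end{lemma}

\begin{proof}
We use induction on $k$. Fix $\bar a>a$ and write $\bar b=\bar a-z(S)$. Let $G(z)=(k-1)\psi(c_S,\bar b)Z(a,z)$ if $\tau_S(z)<a$, and $G(z)=0$ otherwise. Since $\bar b\ge\bar a-a$ in the first case, $G$ is continuous. It suffices to prove $DZ\ge G$ and let $\bar a\downarrow a$.

Suppose that this fails at $z^0$. Lemma~\ref{lem:corner}, applied on $\{z\ge z^0\}$, gives a point $z$ at which $DZ-G$ is negative and increases when any $z_i$ is raised. In particular $Z>0$ there. Abbreviate $\psi=\psi(c_S,\bar b)$. Put $\psi_i=\psi(c_{S-i},\bar b)$ if $k\ge3$, and $\psi_i=0$ if $k=2$.

Near $z$ we have $DZ_i\ge(k-2)\psi_iZ_i$. For $k=2$ this is clear. For $k\ge3$ it follows from Lemma~\ref{lem:slice} and the induction hypothesis, because $\tilde a-z(S-i)\le\bar b$. Inserting this bound in \eqref{eq:fatou} and using \eqref{eq:psi}, we obtain
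\[
\bigl((k-1)\psi-(k-2)\psi_i\bigr)Z_i\ \ge\ (k-1)\psi(\psi-c_S)Z\ >0,\qquad i\in S.
\]
So the coefficients of the $Z_i$ are positive. Their average is at most $\psi$: for $k\ge3$ the $c_{S-i}$ have average $c_S$, and $\psi(\cdot,\bar b)$ is convex. The inequality between arithmetic and harmonic means now gives
\[
\sum_{i\in S}Z_i\ \ge\ k(k-1)(\psi-c_S)Z .
\]
By Lemma~\ref{lem:balance}, $k\,DZ\ge k(k-1)\psi Z=kG$, a contradiction.
\end{proof}

\subsection{Completion of the proof}
Fix $a_0>0$ and put
\[
\psi_0=\psi(c,a_0),\qquad y=\frac1{\psi_0-c},\qquad \kappa=\frac{\partial_\xi\psi(c,a_0)}{\psi_0}>0 .
\]
In Appendix~\ref{app:comp} choose $w_0=0$, $\theta(\emptyset)=0$ and, for $k=|S|\ge1$,
\[
w_k=\frac{y^{k-1}}{(k-1)!},\qquad \theta(S)=-1+\kappa\,\frac{\Lambda(S)-\Lambda_k^*}{k}.
\]
Then $K(S,t,z)=0$ for singletons $S$. For $k\ge2$,
\begin{equation}\label{eq:K0}
K(S,0,z)=(k-1)\bigl(1+\kappa(c_S-c)+z(S)/y\bigr).
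\end{equation}
Lemmas~\ref{lem:idle} and~\ref{lem:K}(ii) give $m_\infty\ge-1$.

We claim that for all $S$ with $|S|\ge2$, all admissible $f$, all $a\le a_0$, all $t>0$ and all $z$,
\begin{equation}\label{eq:claim}
\frac{DZ}{\psi_0}+\mathcal I+t\,DY\ \ge\ K(S,t,z)\,Z .
\end{equation}
We argue by induction on $|S|$, applying Lemma~\ref{lem:comp} with $g=DZ/\psi_0+\mathcal I$ and $h=DY$. The required monotonicity, continuity and decay were established above, and condition (a) is Lemma~\ref{lem:balance}.

For (b), bound $\psi$ from below by its tangent plane at $(c,a_0)$. By \eqref{eq:psi} and $a\le a_0$,
\[
\psi\bigl(c_S,a-z(S)\bigr)\ \ge\ \psi_0\bigl(1+\kappa(c_S-c)+z(S)/y\bigr).
\]
So (b) follows from Lemma~\ref{lem:busy}, \eqref{eq:K0} and $\mathcal I\ge0$.

For (c), we have on $\{\tau_S(z)<a\}$ that
\[
\frac{DZ_i}{\psi_0}+\mathcal I_i+t\,DY_i\ \ge\ \bigl(K(S-i,t,z)-\delta_i(S)z_i\bigr)Z_i .
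\]
If $|S|=2$, this holds because $K(S-i,t,z)=0$ and $I_S(x)\ge-\delta_i(S)x_i$. If $|S|\ge3$, it follows from Lemma~\ref{lem:slice} and the induction hypothesis at the level $\tilde a\le a_0$. Inserting it in \eqref{eq:fubini} and \eqref{eq:fatou}, and using the continuity of $Z_i$, gives (c). This proves \eqref{eq:claim}.

Now take $S=V$, $f=1$, $a=a_0$ and $z=-t\one$. By the equality case of Lemma~\ref{lem:balance}, \eqref{eq:claim} becomes
\begin{equation}\label{eq:prelimit}
\frac{DZ}{\psi_0}+\mathcal I+t\sum_{i\in V}Z_i\ \ge\ \bigl(n+m(V,t)\bigr)Z .
\end{equation}
We let $t\to\infty$. For $a>0$, split $\Sigma_V(a)$ according to the nonempty set $U$ of positive coordinates. On each part, the coordinates outside $U$ range over the whole negative orthant. If $|U|\ge2$, the coordinates in $U$ range over the simplex $x(U)=a$. If $|U|=1$, the positive coordinate is determined by the others and does not affect $H_V$ or $I_V$. Lemma~\ref{lem:rep}(ii) and (iii) therefore give
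\[
Z\to\phi,\qquad \mathcal I\to\sum_{U\ne\emptyset}(n-|U|)A(U)\phi_U=n\phi-\Lambda\Phi .
\]
By \eqref{eq:fubini}, $Z(a,-t'\one)-Z(a,-t\one)$ is nondecreasing in $a$ for $t'>t$. Letting $t'\to\infty$ shows that $DZ\le\phi'$. On the slice $x_i=-t$, all coordinates lie in $[-t,a_0+t]$ and $H_V\le\Lambda a_0-\delta_i(V)t$. As $\delta_i(V)>0$, we get $tZ_i\to0$. Thus \eqref{eq:prelimit} yields, at $a_0$,
\[
\frac{\phi'}{\psi_0}+n\phi-\Lambda\Phi\ \ge\ (n-1)\phi,
\]
which is \eqref{eq:key}.

If $P=P^*$, then $\rho_l=c(l-1)$, and inverting the transform in Lemma~\ref{lem:rep}(iv) gives
\[
\phi_U(a)=\frac1{(|U|-1)!}\left(\frac{\ee^{ca}-1}{c}\right)^{|U|-1}.
\]
Hence $\phi_U'=(|U|-1)\psi(c,a)\phi_U$, and Lemma~\ref{lem:rep}(ii) gives equality in \eqref{eq:key}. \qed

\section{Proof of Theorem~\ref{th:d}}\label{app:d}
We now integrate over orthants instead of level sets. For $S\subseteq V$ and a bounded, positive, continuous and nondecreasing function $f$ on $\R^S$, put
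\[
\langle G\rangle(z)=\int_{x>z}G(x)f(x)\,\ee^{H_S(x)-W_S(x)}\dd x,\qquad Z=\langle1\rangle .
\]
For $S=\emptyset$ the domain is a point of mass one. By \eqref{eq:stable} there is an $\eta_0>0$ such that
\begin{equation}\label{eq:decay}
H_S(x)\le H_S(x^+)=\int_0^\infty\Lambda(\{i\in S:x_i>s\})\dd s\le(1-\eta_0)W_S(x).
\end{equation}
So the integrals below are finite, and $Z$ decays exponentially in every orthant $\{z\ge z^0\}$.

Let $\langle G\rangle_i$ denote the integral over the slice $x_i=z_i$. Then $Z_i=\langle1\rangle_i=-\partial Z/\partial z_i$ is continuous. The slice integral is an integral of the same kind for $S-i$, with $f$ replaced by
\[
f(x)\exp\Bigl(\sum_{e\subseteq S,\ e\ni i}\lambda_e\min_{j\in e}x_j-z_i^+\Bigr)\Big|_{x_i=z_i}.
\]
Let $B_S(x)$ be the number of positive coordinates of $x$. Shifting $x$ by $\eps\one$, as in Lemma~\ref{lem:balance}, gives
\begin{equation}\label{eq:balance2}
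\Lambda(S)Z+\sum_{i\in S}Z_i\ \le\ \langle B_S\rangle\ \le\ |S|Z,
\end{equation}
where the first inequality is an equality if $f=1$.

\medskip\noindent\emph{Step 1: a fixed set of servers.}
Define $\chi(\emptyset)=0$ and, for $k=|S|\ge1$,
\[
\chi(S)=\frac{k}{k-\Lambda(S)}+\frac1k\sum_{i\in S}\chi(S-i).
\]
We show by induction on $|S|$ that
\begin{equation}\label{eq:busy2}
\langle W_S\rangle\ \ge\ \bigl(z(S)+\chi(S)\bigr)Z .
\end{equation}
The case $S=\emptyset$ is trivial. If \eqref{eq:busy2} fails for $S$, then $u=\langle W_S\rangle-(z(S)+\bar\chi)Z$ takes a negative value for some $\bar\chi<\chi(S)$. Lemma~\ref{lem:corner} gives a point at which all partial derivatives of $u$ are nonnegative. Since $W_S\ge x_i+W_{S-i}$, the induction hypothesis gives $\langle W_S\rangle_i\ge(z(S)+\chi(S-i))Z_i$. Hence $(\bar\chi-\chi(S-i))Z_i\ge Z>0$ for all $i$, and
\[
\frac1Z\sum_{i\in S}Z_i\ \ge\ \frac{k^2}{\sum_{i\in S}(\bar\chi-\chi(S-i))}\ >\ k-\Lambda(S).
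\]
This contradicts \eqref{eq:balance2}.

Unfolding the recursion shows that $\chi(S)$ is the sum over $l=1,\dots,k$ of the average of $1/(1-\Lambda(U)/l)$ over the subsets $U\subseteq S$ of size $l$. For $k\ge d$, the corresponding average of $\Lambda(U)-\Lambda_l^*$ is $(\Lambda(S)-\Lambda_k^*)\binom ld/\binom kd$, and for $k<d$ it is zero. Bounding $s\mapsto1/(1-s)$ by its tangent at $\rho_l$, we obtain
\begin{equation}\label{eq:tangent}
\chi(S)\ \ge\ \chi^*(k)+\kappa_k\bigl(\Lambda(S)-\Lambda_k^*\bigr),
\end{equation}
where $\kappa_k\ge0$ depends on $S$ only through $k$.

\medskip\noindent\emph{Step 2: the lower bound.}
Let $y\ge1$ be the slope of a supporting line of $\chi^*$ at $\Lambda$. In Appendix~\ref{app:comp} choose $w_k=y^k$ and $\theta(S)=\chi(S)/y-|S|$. Then $K(S,0,z)=(z(S)+\chi(S))/y$ and $K(\emptyset,t,z)=0$. By induction on $|S|$, Lemma~\ref{lem:comp} with $g=\langle W_S/y+I_S\rangle$ and $h=\langle B_S\rangle$ gives
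\[
\langle W_S/y+I_S+tB_S\rangle\ \ge\ K(S,t,z)Z .
\]
Indeed, (a) is \eqref{eq:balance2} and (b) follows from \eqref{eq:busy2}. Condition (c) follows from the induction hypothesis on the slices, since $W_S\ge W_{S-i}$, $B_S\ge B_{S-i}$ and $I_S\ge I_{S-i}-\delta_i(S)x_i$.

Take $S=V$, $f=1$ and $z=-t\one$. The equality case of \eqref{eq:balance2} gives
\[
\langle W_V/y+I_V\rangle+t\sum_{i\in V}Z_i\ \ge\ \bigl(n+m(V,t)\bigr)Z .
\]
By \eqref{eq:decay}, $Z_i\le\ee^{-\delta_i(V)t}(t+1/\eta_0)^{n-1}$, so $tZ_i\to0$. By Lemma~\ref{lem:rep}, $\E W_V(X)=\E Q$ and $\E I_V(X)=n-\E B=n-\Lambda$. Letting $t\to\infty$ therefore gives $\E Q\ge y\Lambda+y\,m_\infty$. Lemma~\ref{lem:K}(ii), \eqref{eq:tangent} and Lemma~\ref{lem:idle} imply
\[
y\,m_\infty\ \ge\ \min_{0\le k\le n}\bigl(\chi^*(k)-yk\bigr)\ \ge\ \chi^*(\Lambda)-y\Lambda .
\]
Thus $\E Q\ge\chi^*(\Lambda)$.

\medskip\noindent\emph{Step 3: uniform sampling.}
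Lemma~\ref{lem:rep}(iv) gives $\E[W^*\mid B^*=k]=\chi^*(k)$, so $\E Q^*=\E\chi^*(B^*)$. Together with Lemma~\ref{lem:idle}, it also gives, for $0\le k<N$,
\[
(k+1-\Lambda_{k+1}^*)\,\pr{B^*=k+1}=(\Lambda-\Lambda_k^*)\,\pr{B^*=k}.
\]
Multiplying by $k+1-\Lambda$, summing over $k$ and using $\E B^*=\Lambda$, we find $\operatorname{Var}B^*=\Lambda-\E\Lambda^*_{B^*}\le\Lambda$.

Since $\rho_{l+1}-\rho_l\le\rho(d-1)/(N-1)$, the second differences of the sequence $\chi^*(k)$ are at most
\[
\Delta=\frac{\rho(d-1)}{(N-1)(1-\rho)^2}.
\]
So the sequence $\chi^*(k)-\Delta k^2/2$ is concave. Apply Jensen's inequality to its linear interpolation, and note that the interpolation of $k^2$ at $\Lambda$ is at least $\Lambda^2$. This yields
\[
\E Q^*\ \le\ \chi^*(\Lambda)+\frac\Delta2\operatorname{Var}B^*\ \le\ \chi^*(\Lambda)+\frac{N(d-1)}{N-1}\cdot\frac{\rho^2}{2(1-\rho)^2}.
\]
As $N(d-1)\le d(N-1)$, the theorem follows. \qed

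\end{appendices}
\end{document}
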